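# Optimal Weighted Difference Approximation of Value Functions for Discounted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value iteration (VI) is slow for Markov Decision Processes (MDPs) whose discount factor $\alpha$ is near $1$. Chow and Qin showed that, under an ergodicity assumption, a weighted difference of two successive iterates converges faster than the iterates do. We ask how much more is gained by combining all the iterates, with weights that may depend on the transition law but must serve every reward function. For every finite MDP, we prove that the smallest worst-case error decays at exactly the rate $\alpha\kappa$, where $\kappa$ measures how fast undiscounted VI equalizes tied actions. The same number is the exact rate of the worst-case loss of the greedy policy. Thus weighted differences can match the rate of a final policy evaluation and cannot beat it. We also determine the rate of every fixed weighted difference, replace the ergodicity assumption by a necessary and sufficient condition, and show that a fixed scheme may need exponentially many terms to be optimal.

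## I. Introduction

When decisions are frequent, the discount factor $\alpha$ of an MDP is close to $1$, and the error $O(\alpha^k)$ of the VI iterates $\overline V_k$ decays slowly. Chow and Qin [1] observed that much of this error can be removed afterwards. Under an ergodicity assumption, the weighted difference $(\overline V_{k+1}-\alpha\overline V_k)/(1-\alpha)$ has error $O((\alpha\beta)^k)$ with $\beta<1$. Neither the weights nor $\beta$ depend on the rewards. They propose the scheme as a way to avoid the policy evaluation that usually follows relative value iteration.

This paper asks whether two iterates are the right number. For a Markov chain they are not: by the Cayley–Hamilton theorem, finitely many iterates give the value function exactly. Once there are decisions, we find a barrier that no choice of weights can pass. The barrier is created by nearly tied actions, and it need not be an eigenvalue of any policy.

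Our results are the following.

- For every finite MDP, we identify the optimal rate over all weighted differences, including those whose order and weights change with the iteration and the state. It equals the rate at which the worst-case loss of the greedy policy vanishes.
- We find the exact rate of every fixed weighted difference. In particular, we determine when the scheme of [1] is optimal.
- We characterize the MDPs for which some weighted difference has a better rate than VI. This settles, in terms of the worst-case rate, the question in [1] of removing the ergodicity assumption.
- We extend the optimal rate to Q-functions.

### A. Related Literature

Extrapolation of value iterates is classical for Markov chains [2], [3], and deflation can remove several eigenvalues in policy evaluation [4]. For control problems, Morton [5] and Morton and Wecker [6] related the convergence of relative values to ergodicity and to the subdominant eigenvalue of the optimal policy. Schweitzer and Federgruen [7] proved that undiscounted VI converges geometrically whenever it converges. Mustafin, Sheng and Baumann [8] give geometric bounds when the optimal policy is unique, unichain and aperiodic. Two lines of work are closest to ours.

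- Lee [9], [10] bounds policy identification and deflated Q-value iteration by the joint spectral radius of the policy matrices modulo constants. These are upper bounds. Our rate is exact, is never larger, and can be strictly smaller with two states (Section VI).
- The lower bounds of Goyal and Grand-Clément [11] and Lee and Ryu [12] cover more algorithms than ours, but their hard instances grow with the iteration count. Our lower bound holds for each fixed transition law and every iteration count.

Our proofs borrow the normalization of rewards by action gaps (see, e.g., [8]), Kalman's unobservable subspace, MacQueen's elimination of suboptimal actions [13], and the selection of times familiar from Pliss's lemma. The lower bound ends with the classical fact that polynomials cannot accelerate a linear iteration whose spectrum fills a disc [14]. The main new step is to show that nearly tied actions have the effect of such a disc in a finite MDP.

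### B. Paper Organization

Section II states the problem. Section III gives the optimal rate and the rate of each fixed scheme. Section IV relates these rates to ergodicity and to eigenvalues. Section V treats Q-functions and matrix weights, Section VI works out an example, and Section VII concludes. The main proofs are in the appendix.

## II. Problem Setup

Let $\mathcal S$ be a set of $n$ states and $\mathcal A$ a finite set of actions. We fix the transition law $P$ and $\alpha\in(0,1)$, and write $P_av(x)=\sum_yP_a(x,y)v(y)$. The expected rewards $R_a(x)\in[0,1]$ vary, and $\sup_R$ ranges over all of them. The Bellman operator and the VI iterates are
$$T[V](x)=\max_a\{R_a(x)+\alpha P_aV(x)\},\qquad \overline V_k=T^k[0].$$
The fixed point of $T$ is $V^\star$, and $Q^\star(x,a)=R_a(x)+\alpha P_aV^\star(x)$. A policy is a map $\mu:\mathcal S\to\mathcal A$, with transition matrix $P_\mu$ and value function $V_\mu$. We write $\|v\|$ for the sup-norm and $\|v\|_d=\max v-\min v$.

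The smallest error that a weighted difference can guarantee after $k$ iterations is
$$\mathcal E_k=\max_{x\in\mathcal S}\ \inf_{c_0,\dots,c_k\in\mathbb R}\ \sup_R\ \Big|\sum_{j=0}^kc_j\overline V_j(x)-V^\star(x)\Big|.$$
The weights may depend on $P,\alpha,k,x$ and may be arbitrarily large. Since $\overline V_0=0$, we may assume $\sum_jc_j=1$.

For comparison, let $\mu_k$ attain the maximum in $T[\overline V_k]$, with ties broken in any way. Evaluating this greedy policy exactly gives the worst-case error
$$\mathcal L_k=\sup_R\|V^\star-V_{\mu_k}\|.$$

We use the ergodicity assumption of [1] in the following form, and only where it is explicitly invoked.

**Assumption II.1.** There are a state $y_0$, an integer $D\ge1$ and $\rho\in(0,1)$ such that every product of $D$ policy matrices has all entries of column $y_0$ at least $\rho$.

Constants $c,C>0$ may change from line to line. They never depend on the rewards or on the iteration count.

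## III. Higher-Order Weighted Differences and Their Convergence Properties

A *tie pattern* $B$ assigns a nonempty set $B(x)\subseteq\mathcal A$ to each state. We write $\mu\in B$ if $\mu(x)\in B(x)$ for all $x$. Define
$$H_Bv(x)=\max_{a\in B(x)}P_av(x),\qquad s_B(v)=\max_x\max_{a,b\in B(x)}\big(P_av(x)-P_bv(x)\big).$$
Thus $H_B$ is undiscounted VI with zero rewards and actions restricted to $B$. The spread $s_B(v)$ measures how strongly $v$ distinguishes these actions.

**Definition III.1.** The *tie factor* of $P$ is $\kappa=\max_B\kappa_B$, where
$$\kappa_B=\limsup_{k\to\infty}\ \sup_{\|v\|\le1}s_B(H_B^kv)^{1/k}.$$

It depends on neither $R$ nor $\alpha$. To work with it, choose $\mu\in B$ and set
$$W_B=\{w:\ s_B(P_\mu^iw)=0\text{ for all }i\ge0\},\qquad |v|_B=\min_{w\in W_B}\|v-w\|.$$
The subspace $W_B$ contains the constants and is $P_\mu$-invariant. All policies in $B$ agree on it, so it does not depend on $\mu$. The definitions give
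$$H_B(v+w)=H_Bv+P_\mu w\quad(w\in W_B),\qquad s_B(v)\le2|v|_B.\tag{1}$$
Also, $|v|_{B'}\le|v|_B$ whenever $B'\subseteq B$. Let $\gamma_k(B)=\max_{\|v\|\le1}|H_B^kv|_B\le1$. By (1) and positive homogeneity, $|H_B^kv|_B\le\gamma_k(B)|v|_B$.

**Lemma III.2.** For every tie pattern $B$ and every $v$,
$$|v|_B\le C\max_{0\le i<n}s_B(H_B^iv).\tag{2}$$
Moreover, $\kappa_B=\lim_k\gamma_k(B)^{1/k}=\inf_{k\ge1}\gamma_k(B)^{1/k}\le1$.

*Proof.* The maximum in (2) is a continuous, positively homogeneous function on $\mathbb R^n/W_B$. If it vanishes at $v$, then $H_B^iv=P_\mu^iv$ for $i<n$ by induction. Hence $s_B(P_\mu^iv)=0$ for $i<n$, and $v\in W_B$ by the Cayley–Hamilton theorem. Compactness of the unit sphere of the quotient gives (2).

The sequence $\gamma_k(B)$ is submultiplicative, so its $k$th roots converge to their infimum. By (1) and (2), the limit is $\kappa_B$. ∎

For a polynomial $p(z)=\sum_ic_iz^i$ and a sequence $(Y_k)$, write $p(\sigma)Y_k=\sum_ic_iY_{k+i}$.

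> **Weighted Difference Scheme of Order $m$.** Given a real polynomial $p$ of degree $m$ with $p(1)=1$, run classical VI and estimate $V^\star$ by
> $$V_k^{p}=p(\sigma)\overline V_k,\qquad k=0,1,\dots$$

The scheme of [1] is $p(z)=(z-\alpha)/(1-\alpha)$. Let $\chi$ be the monic least common multiple of the minimal polynomials of all the matrices $\alpha P_\mu$. Its roots have modulus at most $\alpha$, so $p^\star=\chi/\chi(1)$ defines a scheme. The root $\alpha$ is simple, because the powers of a stochastic matrix are bounded.

**Theorem III.3.** For every finite MDP and every $\beta>\kappa$, there are $c,C>0$ and $\nu\ge0$ such that, for all $k\ge1$,
$$c\,k^{-\nu}(\alpha\kappa)^k\le\mathcal E_k\le C(\alpha\beta)^k,\qquad c\,(\alpha\kappa)^k\le\mathcal L_k\le C(\alpha\beta)^k.$$
Consequently,
$$\lim_{k\to\infty}\mathcal E_k^{1/k}=\lim_{k\to\infty}\mathcal L_k^{1/k}=\alpha\kappa.$$
The fixed scheme $p^\star$ attains this rate. Under Assumption II.1, it satisfies
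$$\sup_R\|V_k^{p^\star}-V^\star\|\le C'\,\frac{(\alpha\beta)^k}{1-\alpha}\tag{3}$$
with $C'$ independent of $\alpha\in[1/2,1)$.

*Proof.* See the appendix. ∎

**Theorem III.4.** Let $p$ be a real polynomial with $p(1)=1$, and let $h=\chi/\gcd(p,\chi)$. Then
$$\lim_{k\to\infty}\Big(\sup_R\|V_k^p-V^\star\|\Big)^{1/k}=\max\big(\{\alpha\kappa\}\cup\{|\zeta|:h(\zeta)=0\}\big).$$

*Proof.* See the appendix. ∎

Let $\lambda$ be the largest modulus of an eigenvalue other than $1$ of any $P_\mu$, with $\lambda=0$ if there is none. Theorem III.4 immediately gives the following.

**Corollary III.5.** The scheme of [1] has worst-case rate exactly $\alpha\max\{\kappa,\lambda\}$, so it is rate-optimal if and only if $\lambda\le\kappa$. The least order of a rate-optimal fixed scheme is the number of roots of $\chi$ of modulus greater than $\alpha\kappa$, counted with multiplicity.

**Remark III.6.** The vector $H_B^kv$ is a product of $k$ policy matrices applied to $v$, and $s_B(v)\le\|v\|_d$. Hence $\max\{\kappa,\lambda\}$ is at most the joint spectral radius of the policy matrices modulo constants. Under Assumption II.1, that radius is at most the factor $(1-\rho)^{1/D}$ of [1].

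**Remark III.7.** For a fixed reward function with a unique optimal policy, $V_k^{p^\star}$ is exact from some step on, but that step depends on the rewards. Theorem III.3 describes what can be guaranteed before the rewards are known. Its lower bounds are proved with rewards that have a unique optimal policy and small action gaps.

## IV. The Connection with Ergodicity and Eigenvalues

For $R\equiv1$, the error of VI is $\alpha^k/(1-\alpha)$. So a weighted difference can improve the worst-case rate of VI exactly when $\kappa<1$. Before characterizing this case, we show that a positive eigenvalue contributes to $\kappa$ unless all policies share its eigenvectors.

**Lemma IV.1.** Suppose $P_\mu f=\zeta f$, with $f$ real and $\zeta>0$. If $P_af(x)\ne\zeta f(x)$ for some $(x,a)$, then $\kappa\ge\zeta$.

*Proof.* Changing the sign of $f$ if necessary, assume $P_af(x)<\zeta f(x)$. Let $B$ consist of $\mu$ together with action $a$ at $x$. Then $H_B^kf=\zeta^kf$ and $s_B(f)>0$. ∎

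Let $P_B$ be the transition matrix obtained by choosing uniformly from $B(x)$ at each state $x$.

**Theorem IV.2.** We have $\kappa<1$ if and only if both of the following hold.

(a) All the matrices $P_\mu$ have the same fixed vectors.

(b) For every $B$, every complex eigenvector $f$ of $P_B$ with eigenvalue of modulus $1$, and every $x$, the number $P_af(x)$ is the same for all $a\in B(x)$.

*Proof.* Fix $B$, and let $Z$ be the set of recurrent states of $P_B$. It is closed under every action in $B$. Let $q$ be a common multiple of the periods of the recurrent classes. We use the following standard facts about finite chains.

- The powers $P_B^{qj}$ converge to a stochastic projection $\Pi$, which commutes with $P_B$ and satisfies $P_B^q\Pi=\Pi$.
- The vector $\Pi v$ depends only on the values of $v$ on $Z$, and $\Pi(x,x)>0$ for $x\in Z$.
- The range $U$ of $\Pi$ is spanned by the real and imaginary parts of the eigenvectors in (b). Its elements are constant on each cyclic subclass of $Z$.

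Since $U$ is $P_B$-invariant, condition (b) for $B$ says that $U\subseteq W_B$.

Suppose $\kappa<1$. Lemma IV.1 with $\zeta=1$ gives (a). Let $u\in U$. From a state in $Z$, all actions in $B$ lead to the same cyclic subclass, so $H_B^ju=P_B^ju$ on $Z$ by induction. A limit point $w$ of $H_B^{qj}u$ therefore equals $u$ on $Z$. It lies in $W_B$ by Lemma III.2. Hence $u=\Pi w\in W_B$, which proves (b).

Conversely, assume (a) and (b), and let $v_j=H_B^jv$. Since $v_{j+1}\ge P_Bv_j$, the bounded sequence $\Pi v_{qj}$ increases to some $u\in U\subseteq W_B$. By (1), replacing $v$ by $v-u$ leaves each $|v_j|_B$ unchanged, so we may assume $u=0$. For $0\le i\le q$,
$$P_B^i\Pi v_{qj}\le\Pi v_{qj+i}\le P_B^i\Pi v_{q(j+1)}.$$
Thus $\Pi v_j\to0$. Letting $j\to\infty$ and then $i\to\infty$ in $v_j\ge P_B^{qi}v_{j-qi}$ gives $\liminf_jv_j\ge0$. As $\Pi(x,x)>0$ on $Z$, these two facts imply $v_j\to0$ on $Z$.

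The vector $\bar v=\limsup_jv_j\ge0$ satisfies $\bar v\le H_B\bar v=P_\mu\bar v$ for some $\mu\in B$. So $P_\mu^j\bar v$ increases to a fixed vector $f\ge\bar v$ of $P_\mu$, which vanishes on $Z$. By (a), $P_Bf=f$, and hence $f=\Pi f=0$. It follows that $v_j\to0$.

We have shown that $|H_B^jv|_B$ decreases to $0$ for every $v$. By Dini's theorem, $\gamma_j(B)<1$ for some $j$. Lemma III.2 gives $\kappa_B<1$. ∎

Both conditions hold if every policy is unichain and aperiodic. They also hold if every policy is irreducible, whatever the periods, because then $Z=\mathcal S$. Condition (b) fails, for example, when a transient state can choose the phase at which it enters a deterministic cycle of length two.

The next theorem shows that $\kappa$ can lie far above all the eigenvalues other than $1$, and also below exponentially many of them.

**Theorem IV.3.** There are MDPs with two actions that satisfy Assumption II.1 with $D=1$ and have either of the following properties.

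(i) For any given $0<\varepsilon<\beta<1$: the actions differ at only one state, $\lambda\le\varepsilon$, and $\kappa\ge\beta$.

(ii) For any given $m\ge1$: there are $2m+2$ states, and every rate-optimal fixed scheme has order at least $(m+1)2^{m-1}$.

*Proof.* (i) For a large integer $N$, put $\xi=3/(2^{1/N}+2\cos(\pi/N))$. Let $g$ be the real polynomial of degree at most two with
$$g(1)=\xi\,2^{1/N},\qquad g(e^{\pm2\pi i/3})=\xi\,e^{\pm\pi i/N}.$$
Its constant coefficient is $1$, and its other coefficients are $O(1/N)$. Let $G=g^N=\sum_lG_lz^l$. Then $\sum_l|G_l|\le K$ with $K$ independent of $N$, and the zeros of $G$ tend to infinity with $N$.

Since $G(1)=2\xi^N$ and $G(e^{\pm2\pi i/3})=-\xi^N$, the sums of $G_l$ over $l\equiv0,1,2\pmod3$ are $0,\xi^N,\xi^N$. So the indicator of the multiples of $3$ solves $y_t=\max\{0,-\sum_{l\ge1}G_ly_{t-l}\}$.

Fix $b\in(\beta,1)$ and an integer $L\ge1$ with $K(\beta/b)^L\le(1-b)/3$. Neither depends on $N$. Write $G((\beta z)^L)=1-\sum_{l=1}^{2NL}w_lz^l$. Then
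$$y_t=\max\Big\{0,\sum_lw_ly_{t-l}\Big\}\tag{4}$$
has the solution that equals $\beta^t$ at multiples of $3L$ and vanishes elsewhere. The numbers $\omega_l=w_lb^{1-l}$ satisfy $\sum_l|\omega_l|\le(1-b)/3$.

Take states $0,\dots,2NL$, and let $\delta_l$ be the unit mass at $l$. Let $\eta$ be the measure of total mass $1-b$ with $\eta(l)=|\omega_l|$ for $l\ge1$. The transition row of state $l$ is $\eta+b\,\delta_{\max\{l-1,0\}}$, except that the second action at state $1$ adds $\sum_l\omega_l(\delta_l-\delta_0)$. All rows are probability vectors with mass at least $(1-b)/3$ at state $0$.

When both actions are tied, the differences $z_l=v(l)-v(0)$ evolve by
$$z_1'=\max\Big\{0,\sum_l\omega_lz_l\Big\},\qquad z_l'=bz_{l-1}\quad(l\ge2).$$
With $z_l(t)=b^{l-1}y_{t-l+1}$, this is (4). The spread at time $t$ is at least $y_{t+1}$, so $\kappa\ge\beta$.

Modulo constants, the first action gives a nilpotent matrix. The nonzero eigenvalues for the second are the reciprocals of the zeros of $G((\beta z)^L)$. Thus $\lambda\le\varepsilon$ for large $N$.

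(ii) Let $\theta_i=2^{-2^{-i}}$. The products $\theta_I=\prod_{i\in I}\theta_i$, for $I\subseteq\{1,\dots,m\}$, are distinct and lie in $(1/2,1]$. Consider the system with coordinates $y,f_1,\dots,f_m,g_1,\dots,g_m$ given by
$$y'=-\tfrac12f_m+\tfrac14g_m,\qquad f_i'=f_{i-1},\qquad g_i'=\max\{g_{i-1},-\theta_ig_{i-1}\},$$
where $f_0=g_0=y$. It has the form $z_i'=\max_{a\in\{1,2\}}(A_az)_i$.

Add a state $0$ with a uniform transition row. For $i,j\ne0$, set $P_a(i,j)=\frac1{2m+2}+\tau A_a(i,j)$, and put the remaining mass on $0$. For small $\tau>0$ all probabilities are positive. The differences $v(i)-v(0)$ follow the system above, with an extra factor $\tau$ per step.

Under any tie pattern, the unscaled system obeys $y_{t+m+1}=-\frac12y_t+\frac14\Phi(y_t)$, where $\Phi$ is the composition of the updates of $g_1,\dots,g_m$. A policy that uses the second action on a set $I$ of odd size has $\Phi(y)=-\theta_Iy$. It therefore has the eigenvalues $\tau\zeta$ with $\zeta^{m+1}=-\frac12-\frac14\theta_I$. This gives $(m+1)2^{m-1}$ distinct eigenvalues of modulus greater than $\tau(5/8)^{1/(m+1)}$.

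If no $g_i$ is tied, then $s_B=0$. Otherwise $\Phi(1)$ and $\Phi(-1)$ have the same sign and modulus at most $1$. The map $y\mapsto-\frac12y+\frac14\Phi(y)$ then reverses signs, with gain at most $3/4$ on one half-line and at most $1/2$ on the other. Hence
$$\kappa\le\tau(3/8)^{1/(2m+2)}<\tau(5/8)^{1/(m+1)}.$$
Corollary III.5 completes the proof. ∎

## V. Q-Value Iteration and Matrix Weights

Q-value iteration started at zero produces $\overline Q_{j+1}(y,a)=R_a(y)+\alpha P_a\overline V_j(y)$. Define
$$\mathcal E_k^Q=\max_{y,a}\ \inf_{c_0+\dots+c_k=1}\ \sup_R\Big|\sum_{j=0}^kc_j\overline Q_{j+1}(y,a)-Q^\star(y,a)\Big|.$$

**Theorem V.1.** If every state is entered with positive probability from some state-action pair, then $\lim_k(\mathcal E_k^Q)^{1/k}=\alpha\kappa$.

*Proof.* The error at $(y,a)$ is $\alpha P_a\big(\sum_jc_j\overline V_j-V^\star\big)(y)$. The scheme $p^\star$ gives the upper bound. If $\kappa>0$, the lower bound is Proposition A.2 in the appendix with $\pi=P_a(y,\cdot)$, where $(y,a)$ is chosen so that $\pi(x)>0$. ∎

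**Remark V.2.** Fixed matrix weights, such as a deflation applied to the output of VI, cannot beat $\alpha\kappa$ either. Let $M(z)$ be an $n\times n$ matrix polynomial with $M(1)=I$, let $p=\det M$, and put $E_k=\overline V_k-V^\star$. Then $p(1)=1$ and $p(\sigma)E_k=(\operatorname{adj}M)(\sigma)\,M(\sigma)E_k$. A uniform bound $O(r^k)$ on $M(\sigma)E_k$ therefore gives one for the scalar scheme $p$, and so $r\ge\alpha\kappa$.

## VI. Numerical Example

Consider two states and two actions, with
$$P_1=\begin{pmatrix}0.05&0.95\\0.95&0.05\end{pmatrix},\qquad P_2=\begin{pmatrix}0.85&0.15\\0.95&0.05\end{pmatrix}.$$
The two matrices multiply $z=v(1)-v(2)$ by $-0.9$ and $-0.1$. So $\lambda$ and the joint spectral radius modulo constants both equal $0.9$.

When the actions at state $1$ are tied, $z$ is mapped to $\max\{-0.9z,-0.1z\}$, and the spread is $0.8|z|$. Two steps multiply $z$ by $0.09$, so $\kappa=0.3$. The following worst-case rates are therefore exact.

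| Estimate | Rate |
|---|---|
| Classical VI | $\alpha$ |
| Weighted difference of [1] | $0.9\alpha$ |
| Order two, with roots $\alpha,-0.9\alpha$ | $0.3\alpha$ |
| Order three, with roots $\alpha,-0.9\alpha,-0.1\alpha$ | $0.3\alpha$ |
| Best weights on all iterates | $0.3\alpha$ |
| Exact evaluation of the greedy policy | $0.3\alpha$ |

The rate-optimal scheme of least order is
$$\frac{\overline V_{k+2}-0.1\alpha\,\overline V_{k+1}-0.9\alpha^2\,\overline V_k}{(1-\alpha)(1+0.9\alpha)}.$$
The scheme of order three cancels every eigenvalue of every policy, yet its rate is no better.

## VII. Conclusions and Future Work

For every finite MDP, the best weighted difference and the greedy policy have the same worst-case rate $\alpha\kappa$. Cancelling eigenvalues improves the rate until it reaches this value, and further terms do not help. We have also characterized when $\kappa<1$.

These results describe a limit on accuracy. They do not give an efficient way to compute $\kappa$, and the least optimal order can be exponential in $n$. The lower bound does not cover weights that depend on the observed iterates, methods that feed the estimate back into VI, or matrix weights that vary with $k$. The optimal rates for these classes remain to be determined.

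## Appendix

### A. Error Orbits

A *gap array* is a map $\Delta:\mathcal S\times\mathcal A\to[0,\infty]$ with $\min_a\Delta(x,a)=0$ for every $x$. An *error orbit* is a sequence satisfying
$$E_{j+1}(x)=\max_a\{\alpha P_aE_j(x)-\Delta(x,a)\}$$
for some gap array. We call the maximizing actions *greedy at step $j$*. Tails and positive multiples of error orbits are error orbits, and $\|E_{j+1}\|\le\alpha\|E_j\|$. For any rewards, $\overline V_j-V^\star$ is an error orbit with $\Delta(x,a)=V^\star(x)-Q^\star(x,a)$.

An orbit is *confined to $B$* if $\Delta=\infty$ outside $B$. In that case, for $w\in W_B$ and $\mu\in B$, the sequence $E_j-(\alpha P_\mu)^jw$ is an orbit with the same gaps. It follows that
$$|E_{j+1}|_B\le\alpha|E_j|_B.\tag{5}$$
Inequality (5) also holds at any step at which $B$ contains all greedy actions and all actions of zero gap. Indeed, making the other gaps infinite does not change that step.

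**Lemma A.1.** For every error orbit with $\|E_0\|\le1$, there are rewards in $[0,1]$ with gaps $\min\{\Delta,2\}/8$, with the same greedy actions, and with
$$\overline V_j-V^\star=\frac{E_j}8-\frac{\alpha^j}{2(1-\alpha)}.\tag{6}$$
Consequently, let $p(1)=1$, let $\pi$ be a probability row vector, and put $\epsilon=\sup_R|\pi(p(\sigma)\overline V_0-V^\star)|$. Then every error orbit satisfies
$$|\pi\,p(\sigma)E_j|\le16\,\epsilon\,\|E_j\|\qquad(j\ge0).\tag{7}$$

*Proof.* An action with gap at least $2$ is never greedy, since $\alpha-2<-\alpha$. So we may replace $\Delta$ by $\min\{\Delta,2\}$. Set
$$R_a(x)=\tfrac12+\tfrac18\big(\alpha P_aE_0(x)-E_0(x)-\Delta(x,a)\big)\in[0,1].$$
The Bellman equation gives $V^\star=\frac1{2(1-\alpha)}-E_0/8$, with gaps $\Delta/8$. Then (6) follows by induction.

Subtracting (6) for the zero orbit from (6) for $E$ gives $|\pi\,p(\sigma)E_0|\le16\epsilon$. Scaling and passing to tails give (7). ∎

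### B. Proof of Theorem III.3: Upper Bounds

Fix the rewards, let $E_k=\overline V_k-V^\star$, and let $\mu$ be an optimal policy.

*Step 1: Eliminating actions.* Let $B_0$ contain all actions, and define
$$u_k=|E_k|_{B_k},\qquad B_{k+1}(x)=\{a\in B_k(x):\Delta(x,a)\le2u_k\}.$$
Actions of zero gap are never removed. We claim that all actions greedy at step $k$ lie in $B_k$.

Assume this for the earlier steps, and let $a\in B_j(x)\setminus B_{j+1}(x)$ with $j<k$. The greedy actions at steps $j,\dots,k-1$ lie in $B_j$. By (1) and (5),
$$\alpha P_aE_k(x)-\alpha P_\mu E_k(x)\le2|E_k|_{B_j}\le2u_j<\Delta(x,a).$$
So $a$ is not greedy at step $k$, which proves the claim. Applying (5) again gives $u_{k+1}\le|E_{k+1}|_{B_k}\le\alpha u_k$.

*Step 2: Decay of $u_k$.* We show that
$$u_k\le C(\alpha\beta)^ku_0.\tag{8}$$
By Step 1 we may assume $\beta<1$. By Lemma III.2, choose $m$ with $\gamma_m(B)\le\beta^m/2$ for every $B$. Choose $0<\theta\le(\alpha\beta)^m/(2m)$ and an integer $\ell$ with $2\alpha^\ell\le\theta$. Let $\delta_k$ be the largest gap in $B_k$.

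Suppose $\delta_k\le\theta u_k$. All greedy actions from step $k$ on lie in $B_k$, so $\|E_{k+m}-\alpha^mH_{B_k}^mE_k\|\le m\delta_k$. Therefore
$$u_{k+m}\le\alpha^m\gamma_m(B_k)u_k+m\theta u_k\le(\alpha\beta)^mu_k.$$

Suppose instead that $\delta_k>\theta u_k$. Then $2u_{k+\ell}<\delta_k$, so $B_{k+\ell+1}\ne B_k$. The pattern changes at most $n|\mathcal A|$ times, so this case occurs for at most $(\ell+1)n|\mathcal A|$ values of $k$.

Split time into blocks of length $m$. All but boundedly many blocks contract $u_k$ by $(\alpha\beta)^m$, and the others do not increase it. This proves (8).

*Step 3: The two errors.* Let $N_k=E_{k+1}-\alpha P_\mu E_k\ge0$. If $a$ is greedy at $x$ at step $k$, then
$$N_k(x)+\Delta(x,a)=\alpha P_aE_k(x)-\alpha P_\mu E_k(x)\le2u_k.$$
Thus $\|N_k\|\le2u_k$, and all gaps of the greedy policy are at most $2u_k$. The latter gives $\|V^\star-V_{\mu_k}\|\le2u_k/(1-\alpha)$.

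Next,
$$E_{k+i}=(\alpha P_\mu)^iE_k+\sum_{l<i}(\alpha P_\mu)^{i-1-l}N_{k+l}.$$
Since $\chi(\alpha P_\mu)=0$, we obtain
$$\|\chi(\sigma)E_k\|\le Cu_k\le C(\alpha\beta)^ku_0.\tag{9}$$
Finally, $u_0\le\|V^\star\|\le1/(1-\alpha)$. This proves the bound on $\mathcal L_k$. For $k\ge\deg\chi$, the weights given by $z^{k-\deg\chi}p^\star(z)$ prove the bound on $\mathcal E_k$. Smaller $k$ are absorbed in $C$.

*Step 4: Uniformity in $\alpha$.* Under Assumption II.1, $D$ steps of any error orbit contract $\|\cdot\|_d$ by the factor $1-\rho$, as in [1]. Indeed, $\alpha^{-D}E_D$ lies between two products of policy matrices applied to $E_0$, and both products give weight at least $\rho$ to $y_0$.

Since $|v|_B=\frac12\min_{w\in W_B}\|v-w\|_d$, the argument for (5) gives $u_{k+D}\le(1-\rho)u_k$. So $\theta$ and $\ell$ in Step 2 can be chosen independently of $\alpha\in[1/2,1)$. Also,
$$\|V^\star\|_d\le\|\overline V_D\|_d+\|E_D\|_d\le D+(1-\rho)\|V^\star\|_d,$$
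so $u_0\le D/\rho$.

We have $\chi(z)=(z-\alpha)\prod_i(z-\alpha\zeta_i)$ for fixed numbers $\zeta_i\ne1$ in the closed unit disc. Hence the coefficients of $\chi$ are bounded and $|\chi(1)|\ge c(1-\alpha)$, uniformly in $\alpha$. Now (9) gives (3). ∎

### C. Proof of Theorem III.3: Lower Bounds

There is nothing to prove if $\kappa=0$. Otherwise the lower bounds follow from the next proposition, with $\pi$ the unit mass at $x$.

**Proposition A.2.** Let $r=\alpha\kappa>0$. Then $\mathcal L_k\ge cr^k$ for all $k\ge1$. Moreover, there is a state $x$ with the following property. For each probability vector $\pi$ with $\pi(x)>0$, there are $c>0$ and $\nu\ge0$ such that
$$\sup_R|\pi(p(\sigma)\overline V_0-V^\star)|\ge c\,k^{-\nu}r^k$$
for all $k\ge1$ and all real $p$ with $\deg p\le k$ and $p(1)=1$.

*Proof.* Fix $B$ with $\kappa_B=\kappa$, and write $H=H_B$. The constants below depend on neither $p$ nor the integer $M$.

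*Step 1: A slow orbit.* For each $M\ge1$, we find an orbit $E_j=\alpha^jH^jE_0$ with
$$\alpha s_B(E_M)=1,\qquad|E_{M-i}|_B\le Cr^{-i}\quad(0\le i\le M).\tag{10}$$

Let $\kappa'=2^{-1/M}\kappa$. By Lemma III.2, for each $N$ there is $v$ with $\|v\|\le1$ and $|H^Nv|_B\ge\kappa^N$. Choose $t\in\{0,\dots,N\}$ to maximize $(\kappa')^{-t}|H^tv|_B$. The maximum is at least $2^{N/M}$ and at most $(\kappa')^{-t}$, so $t\ge M$ when $N$ is large. By maximality,
$$|H^{t-i}v|_B\le2\kappa^{-i}|H^tv|_B\qquad(0\le i\le M).$$

By (2), some $t'\in[t,t+n)$ satisfies $0<|H^tv|_B\le Cs_B(H^{t'}v)$. Since $|H^jv|_B$ is nonincreasing and $\kappa\le1$,
$$|H^{t'-i}v|_B\le C\kappa^{-i}s_B(H^{t'}v)\qquad(0\le i\le M).$$
Taking $E_0$ to be a suitable positive multiple of $H^{t'-M}v$ gives (10). After subtracting an element of $W_B$, we also have $\|E_0\|\le Cr^{-M}$.

*Step 2: Breaking the ties.* By (10), there are a state $x$ and $b\in B(x)$ with
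$$E_{M+1}(x)=\alpha P_bE_M(x)+1.$$
Choose $\mu\in B$ with $\mu(x)=b$. For $\eta\ge0$, let $E^\eta$ be the orbit from $E_0$ with gap $0$ on $\mu$, gap $\eta$ on the rest of $B$, and infinite gaps elsewhere. Thus $E^0=E$. By induction on $j$,
$$0\le E_j^\eta-E_j^{\eta'}\le\frac{\eta'-\eta}{1-\alpha}\qquad(\eta\le\eta').\tag{11}$$

Put $\delta=(1-\alpha)/4$. For $\eta\in\{\delta,2\delta\}$, (11) gives
$$E^\eta_{M+1}(x)\ge\alpha P_bE_M(x)+\tfrac12>\alpha P_bE^\eta_M(x).$$
So $b$, the only action of zero gap at $x$, is not greedy at step $M$ in either orbit.

Apply Lemma A.1 to $E^\delta/\|E_0\|$. For the resulting rewards, every action greedy at $x$ at step $M$ has gap at least $cr^M$. The loss of a policy at $x$ is at least the gap of its action there. Hence $\mathcal L_M\ge cr^M$.

*Step 3: A test function.* Let $X_j=E_j^\delta-E_j^{2\delta}$. Then
$$0\le X_j\le\tfrac14,\qquad X_{M+1}(x)\ge\delta.\tag{12}$$
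The first statement is (11). For the second, take an action that is greedy for $E^{2\delta}$ at $x$ at step $M$, and use it in $E^\delta$. It differs from $b$, so its gap there is smaller by $\delta$.

By (10), (11) and (5), both orbits satisfy
$$|E^\eta_{M-i}|_B\le Cr^{-i}\quad(0\le i\le M),\qquad|E^\eta_{M+i}|_B\le C\alpha^i\quad(i\ge0).\tag{13}$$
Choose $L\ge0$, independent of $M$, with $2C\alpha^L<\delta$. By (1), only $\mu$ is greedy in either orbit from step $M+L$ on. Therefore
$$\chi(\sigma)X_j=0\qquad(j\ge M+L).\tag{14}$$

Let $M\to\infty$ along a subsequence on which the state $x$ is constant. Given $\pi$ with $\pi(x)>0$, pass to a further subsequence on which $\pi X_{M+j}\to\xi_j$ for every $j\in\mathbb Z$. By (12), the sequence $\xi$ is bounded and $\xi_1>0$. Put $y_j=\chi(\sigma)\xi_j$. By (14), $y_j=0$ for $j\ge L$.

The sequence $y$ is not identically zero. Otherwise $\xi$ would be a bounded two-sided solution of a linear recurrence whose companion matrix has spectral radius less than $1$, and every such solution vanishes. Hence
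$$\phi(z)=\sum_{i\ge0}y_{L-i}z^i$$
is analytic in the unit disc and not identically zero. It does not depend on $p$.

*Step 4: Testing the weights.* Let $\epsilon=\sup_R|\pi(p(\sigma)\overline V_0-V^\star)|$. For any orbit $F$ confined to $B$,
$$|\pi\,p(\sigma)\chi(\sigma)F_j|\le C\epsilon\,|F_j|_B.\tag{15}$$
To see this, choose $w\in W_B$ with $\|F_j-w\|=|F_j|_B$. Apply (7) to the orbit $\big(F_{j+i}-(\alpha P_\mu)^iw\big)_{i\ge0}$, and note that $\chi(\sigma)$ annihilates the subtracted sequence.

Since $y_j=0$ for $j\ge L$, the coefficient of $z^i$ in $p(z)\phi(z)$ is
$$p(\sigma)y_{L-i}=\lim_M\pi\,p(\sigma)\chi(\sigma)X_{M+L-i}.$$
By (15) and (13), its modulus is at most $C\epsilon r^{-i}$. Summing the series gives
$$|p(z)\phi(z)|\le\frac{C\epsilon}{1-|z|/r}\qquad(|z|<r).$$

Let $r_k=r(1-1/k)$. Since $r<1$, the function $\phi$ has finitely many zeros in $|z|\le r$. Factoring them out shows that $|\phi(z)|\ge ck^{-\nu_0}$ on $|z|=r_k$, for some fixed $\nu_0$ and all large $k$. Thus $|p(z)|\le Ck^{\nu_0+1}\epsilon$ on this circle.

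The function $p(z)/z^k$ is analytic outside the circle, including at infinity. By the maximum principle,
$$1=|p(1)|\le r_k^{-k}\max_{|z|=r_k}|p(z)|\le Ck^{\nu_0+1}r^{-k}\epsilon.$$
This proves the bound for all $k\ge k_0$, for some $k_0$, with $\nu=\nu_0+1$. The bound for $k_0$ also applies to polynomials of smaller degree, so decreasing $c$ covers the remaining $k$. ∎

### D. Proof of Theorem III.4

Let $g=\gcd(p,\chi)$, so that $\chi=gh$. Let $r^\star$ be the claimed limit, and put $\epsilon_k=\sup_R\|V_k^p-V^\star\|$.

For the upper bound, fix $s>r^\star$ and let $Y_k=g(\sigma)(\overline V_k-V^\star)$. By (9), $h(\sigma)Y_k=O(s^k)$ uniformly in the rewards. The initial values of $Y$ are uniformly bounded, and every root of $h$ has modulus less than $s$. Solving this linear recurrence gives $Y_k=O(s^k)$ uniformly. Since $g$ divides $p$, it follows that $\epsilon_k=O(s^k)$.

For the lower bound, $\epsilon_k\ge\mathcal E_{k+\deg p}$, so $\liminf_k\epsilon_k^{1/k}\ge\alpha\kappa$ by Theorem III.3. Now let $\zeta\ne0$ be a root of $h$. For some policy $\mu$, its multiplicity in the minimal polynomial of $A=\alpha P_\mu$ exceeds its multiplicity in $p$. Hence $p(A)$ maps the generalized eigenspace of $\zeta$ onto a nonzero invariant subspace of it. That subspace contains an eigenvector, so $\|A^kp(A)\|\ge c|\zeta|^k$.

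Every sequence $(A^jv)_j$ with $v$ real is an error orbit, with infinite gaps off $\mu$. Applying (7) at each state to the polynomial $z^kp(z)$ gives $\|A^kp(A)\|\le16\epsilon_k$. Therefore $\liminf_k\epsilon_k^{1/k}\ge|\zeta|$, which completes the proof. ∎
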